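# Lipschitz modulus of nonsmooth convex semi-infinite optimization problems: a proximal approach

Claude

*Autonomous unpublished manuscript*

**Abstract** We compute the Lipschitz modulus of the optimal set mapping of a canonically perturbed convex semi-infinite problem in $\mathbb R^n$, with compact index set, under the Slater condition alone. The data need not be differentiable. The modulus is an upper limit of quantities attached to linearized Karush-Kuhn-Tucker systems with at most $n$ constraints, in which the Jacobian of the proximal mapping of the Lagrangian replaces the Hessian. This limit is finite exactly when the Aubin property holds. We then add a local spanning condition on a family of constraints that cannot be deleted from the nominal problem. Under it, the modulus has a purely first-order expression, and the Aubin property holds if and only if the solution is locally unique and unaffected by linear perturbations of the objective. Under the same condition, local uniqueness and Hölder continuity of any order above $1/2$ imply Lipschitz continuity. The threshold $1/2$ is sharp.

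**Keywords** Convex semi-infinite programming · Metric regularity · Lipschitz modulus · Proximal mapping · Hölder stability

**Mathematics Subject Classification** 90C34 · 49J53 · 90C25 · 90C31

## 1 Introduction

This paper belongs to the quantitative stability theory of optimization problems, for which [2,18] provide the general background. It continues the study, carried out in [5,9], of the canonically perturbed convex problem

$$P(c,b):\quad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t. } g_t(x)\le b_t,\ t\in T. \tag{1}$$

Here $T$ is a compact metric space, the functions $f,g_t:\mathbb R^n\to\mathbb R$ are convex, and $t\mapsto g_t(x)$ is continuous for every $x$. An arbitrary norm $\|\cdot\|$ is fixed in $\mathbb R^n$. The parameter $(c,b)\in\mathbb R^n\times C(T,\mathbb R)$ is measured by $\|(c,b)\|:=\max\{\|c\|,\|b\|_\infty\}$.

Let $\mathcal F(b)$ and $\mathcal F^*(c,b)$ be the feasible and the optimal set of (1), and put $\mathcal G^*:=(\mathcal F^*)^{-1}$. Given $\bar x\in\mathcal F^*(\bar c,\bar b)$, the mapping $\mathcal G^*$ is *metrically regular* at $(\bar x,(\bar c,\bar b))$ if, for some $\kappa\ge0$,

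$$d(x,\mathcal F^*(c,b))\le\kappa\, d((c,b),\mathcal G^*(x))\quad\text{for all }(x,c,b)\text{ near }(\bar x,\bar c,\bar b). \tag{2}$$

This is equivalent to the Aubin property of $\mathcal F^*$. The infimum of such $\kappa$ is the *regularity modulus* of $\mathcal G^*$, which is also the Lipschitz modulus of $\mathcal F^*$. We write it as $\operatorname{reg}\mathcal G^*$, with value $+\infty$ when (2) fails for every $\kappa$.

The main theorem of Cánovas, Hantoute, López and Parra [5, Thm. 3], which builds on Ioffe [12], states that under metric regularity

$$\operatorname{reg}\mathcal G^*=\limsup_{\substack{(z,c,b)\to(\bar x,\bar c,\bar b)\\ f_{c,b}(z)>0}}\big(|\nabla f_{c,b}|(z)\big)^{-1}, \tag{3}$$

and gives three variants of this equality. In (3), $f_{c,b}(z)$ is the distance from $(c,b)$ to a truncation of $\mathcal G^*(z)$, and $|\nabla f_{c,b}|$ is its strong slope. Thus (3) involves the mapping $\mathcal G^*$ itself, as well as a limit in $C(T,\mathbb R)$.

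Expressions in terms of $f$ and $g_t$ have been found in special situations. The *extended Nürnberger condition* (ENC) is sufficient for metric regularity, and necessary in linear problems [9]. Under ENC, formula (3) was simplified in [6], and [8] gives lower and upper bounds, the upper one being exact for finite $T$. Reduction to minimal subproblems is the subject of [7]. For linear problems, [4] gives a lower bound that is exact, for instance, when $T$ is finite or $n\le3$. Recently, Cánovas, Fukushima and Parra [3] obtained the exact modulus without ENC for convex quadratic objectives and finitely many linear constraints.

For finite-dimensional parameters there are also general stability criteria, stated through generalized derivatives of subgradient or solution mappings [1,14]. Gfrerer and Outrata [10,11] use subspace derivatives, which in the convex case amount to limits of Jacobians of proximal mappings. Their results in [11] concern the primal-dual mapping, whose Aubin property forces a nondegeneracy condition.

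We prove two theorems.

- Theorem 1 assumes only the Slater condition, which is necessary for (2). It replaces (3) by exact formulas in terms of $f$ and at most $n$ of the $g_t$ at a time. The formulas also decide whether (2) holds. No smoothness, ENC, uniqueness of multipliers or finiteness of $T$ is needed.
- Theorem 2 shows that a purely first-order quantity equals the modulus whenever that quantity is finite. Under an additional spanning condition (Definition 3), it always equals the modulus. In that case, a locally unique solution that is Hölder continuous of order above $1/2$ is necessarily Lipschitz continuous.

The general formulas are upper limits over points near $\bar x$. Example 2 shows that no expansion of finite order at $\bar x$ can determine the modulus. For differentiable constraints and differentiable-plus-polyhedral objectives, the first-order quantity is given by the nominal data alone (Corollary 2).

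The paper is organized as follows. Section 2 collects notation and known results. Section 3 studies Karush-Kuhn-Tucker (KKT) systems and graphs of subdifferentials. Section 4 contains Theorem 1, and Sect. 5 contains Theorem 2 and its consequences.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the dual norm of $\|\cdot\|$, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. Open and closed balls are $B_\delta(\cdot)$ and $\overline B_\delta(\cdot)$, and ri denotes relative interior. The active index set is $T_b(x):=\{t\mid g_t(x)=b_t\}$.

For a finite set $E\subset T$ and $\lambda\in\mathbb R^E_+$, put

$$g_E:=(g_t)_{t\in E},\qquad L_\lambda:=f+\sum_{t\in E}\lambda_tg_t,\qquad J_\lambda:=(I+\partial L_\lambda)^{-1}.$$

The empty set is allowed, with $\mathbb R^\emptyset=\{0\}$, and vectors are extended by zeros when convenient. The proximal mapping $J_\lambda$ is nonexpansive for $|\cdot|$. It is the gradient of a convex function [17, Sect. 31], so its Jacobian is symmetric wherever it exists.

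The *Slater constraint qualification* (SCQ) holds at $b$ if some $x^0$ satisfies $g_t(x^0)<b_t$ for all $t$. It then holds near $b$.

**Throughout, $\bar x\in\mathcal F^*(\bar c,\bar b)$ is fixed and SCQ holds at $\bar b$.**

We use the following consequences of [17, Thms. 10.6, 10.7 and 24.5]. The function $(t,x)\mapsto g_t(x)$ is continuous. The mapping $(t,x)\mapsto\partial g_t(x)$ is locally bounded and has closed graph. On $\overline B_1(\bar x)$, all the $g_t$ have a common Lipschitz constant $\ell\ge1$, which we choose valid for both $\|\cdot\|$ and $|\cdot|$. In particular,

$$\bar b_t-g_t(\bar x)\le|b_t-\bar b_t|+\ell\|x-\bar x\|\quad\text{if }g_t(x)=b_t,\ x\in\overline B_1(\bar x). \tag{4}$$

The first lemma combines the KKT conditions (see [5, Lem. 1]) with Carathéodory's theorem.

**Lemma 1** *Let $x\in\mathcal F(b)$. If $-c\in\partial L_\lambda(x)$ for some $\lambda\ge0$ with finite support in $T_b(x)$, then $x\in\mathcal F^*(c,b)$. The converse is true under SCQ at $b$. In any relation $-c\in\partial L_\lambda(x)$, one may replace $\lambda$ by a multiplier supported on at most $n$ points of its support.*

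**Proposition 1** [9, Lem. 5], [5, Prop. 1 and (4)] *$\mathcal G^*$ is metrically regular at $(\bar x,(\bar c,\bar b))$ exactly when $\mathcal F^*$ is a single-valued Lipschitz mapping near $(\bar c,\bar b)$. In that case, $\operatorname{reg}\mathcal G^*$ is the infimum of its Lipschitz constants on neighborhoods of $(\bar c,\bar b)$.*

When $P(c,b)$ has a unique solution, we denote it by $x(c,b)$.

**Proposition 2** *Let $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone.*

(a) [18, Chap. 12] *If $\Gamma(0)=\{0\}$, then $\Gamma(\xi)\neq\emptyset$ for $\xi$ near $0$, and $\sup_{\zeta\in\Gamma(\xi)}|\zeta|\to0$ as $\xi\to0$.*

(b) (Mignot [15]) *$\Gamma$ is differentiable at almost every interior point $\xi$ of its domain. That is, $\Gamma(\xi)$ is a singleton and, for some linear map $G$,*
$$\sup_{\zeta\in\Gamma(\xi')}|\zeta-\Gamma(\xi)-G(\xi'-\xi)|=o(|\xi'-\xi|).$$

All our limits are taken over the following sets.

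**Definition 1** For $0<\delta\le1$, let $\mathcal A_\delta$ be the set of triples $(x,c,D)$ such that:

- $x\in B_\delta(\bar x)$ and $c\in B_\delta(\bar c)$;
- $D\subset T$ has at most $n$ elements, and $\bar b_t-g_t(\bar x)<\delta$ for $t\in D$;
- $-c\in\partial L_\lambda(x)$ for some $\lambda\in\mathbb R^D_+$, called a *multiplier* of the triple.

The next two facts are standard.

**Lemma 2** (a) *There is $\Lambda$ such that, for small $\delta$, every multiplier of a triple in $\mathcal A_\delta$ satisfies $\sum_t\lambda_t\le\Lambda$.*

(b) *Let SCQ hold at $b$, let $\mathcal F^*(c,b)=\{x\}$, and let $(c^k,b^k)\to(c,b)$. Then there are $x^k\in\mathcal F^*(c^k,b^k)$, for large $k$, with $x^k\to x$.*

*Proof* (a) Choose $x^0$ and $\alpha>0$ with $g_t(x^0)\le\bar b_t-2\alpha$ on $T$, and let $(1+\ell)\delta\le\alpha$. For $(x,c,D)\in\mathcal A_\delta$ we have $g_t(x)-g_t(x^0)\ge\alpha$ on $D$. Since $x$ minimizes $L_\lambda+\langle c,\cdot\rangle$,
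$$\alpha\sum_t\lambda_t\le f(x^0)-f(x)+\langle c,x^0-x\rangle,$$
and the right-hand side is bounded.

(b) Convex combinations of $x$ and a Slater point give points of $\mathcal F(b^k)$ converging to $x$. Let $x^k$ minimize $f+\langle c^k,\cdot\rangle$ on $\mathcal F(b^k)\cap\overline B_1(x)$. Every cluster point of $(x^k)$ then solves $P(c,b)$, so $x^k\to x$. For large $k$, the point $x^k$ is a local, hence global, solution of $P(c^k,b^k)$. □

## 3 KKT systems and subdifferential graphs

We first attach right-hand sides to two triples with the same index set.

**Lemma 3** *Let $(x,c,D),(x',c',D)\in\mathcal A_\delta$ and $m:=\|g_D(x)-g_D(x')\|_\infty$. There are $b,b'\in\overline B_{(1+\ell)\delta}(\bar b)$ with*
$$x\in\mathcal F^*(c,b),\qquad x'\in\mathcal F^*(c',b'),\qquad\|b-b'\|_\infty\le m.$$

*Proof* Define
$$b_t:=\max\{g_t(x),\ g_t(x')-m,\ \bar b_t-(1+\ell)\delta\},$$
and define $b'$ by exchanging $x$ and $x'$. Both functions are continuous and lie between $\bar b-(1+\ell)\delta$ and $\bar b+\ell\delta$. Also $b\le b'+m$ and $b'\le b+m$. Clearly $x\in\mathcal F(b)$. For $t\in D$ the first term of the maximum is the largest, so $D\subset T_b(x)$. Lemma 1 gives $x\in\mathcal F^*(c,b)$, and the same argument applies to $x'$. □

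Next we linearize the KKT system. Let $U(x,D)$ be the subspace of those $h$ for which $\langle\cdot,h\rangle$ is constant on $\partial f(x)$ and on each $\partial g_t(x)$, $t\in D$. For such $h$ and $t$, the directional derivative $g_t'(x;h)$ equals $\langle u,h\rangle$ for every $u\in\partial g_t(x)$.

**Lemma 4** *Let $E\subset T$ be finite.*

(a) *The mapping $(y,\lambda)\mapsto J_\lambda(y)$ is locally Lipschitz on $\mathbb R^n\times\mathbb R^E_+$.*

(b) *Suppose that $J_\lambda$ is differentiable at $y$, with Jacobian $M$. Let $x:=J_\lambda(y)$ and $c:=x-y$. Let $D$ be the support of $\lambda$, and let $A$ be any matrix with rows $u_t\in\partial g_t(x)$, $t\in D$. Then the range of $M$ lies in $U(x,D)$.*

*Moreover, let $p\in\mathbb R^n$ and $\mu\in\mathbb R^D$, and suppose that, as $\tau\searrow0$,*
$$\lambda^\tau=\lambda+\tau\mu+o(\tau)\in\mathbb R^E_+,\qquad y^\tau=y+\tau(p+A^\top\mu)+o(\tau).$$
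*Then $x^\tau:=J_{\lambda^\tau}(y^\tau)$ and $c^\tau:=x^\tau-y^\tau$ satisfy*

$$\frac{x^\tau-x}\tau\to Mp,\qquad\frac{c-c^\tau}\tau\to(I-M)p+A^\top\mu,\qquad\frac{g_D(x^\tau)-g_D(x)}\tau\to AMp. \tag{5}$$

*Proof* (a) Fix $v\in\partial f(0)$ and $v_t\in\partial g_t(0)$. Since $J_\lambda(v+\sum\lambda_tv_t)=0$, nonexpansiveness shows that the mapping is locally bounded. If $x'=J_{\lambda'}(y')$, the sum rule for subdifferentials gives $u'_t\in\partial g_t(x')$ such that

$$x'=J_\lambda\Big(y'-\sum_{t\in E}(\lambda'_t-\lambda_t)u'_t\Big). \tag{6}$$

The $u'_t$ are locally bounded, so (a) follows from nonexpansiveness.

(b) The mapping $J_\lambda$ is constant on the convex set $x+\partial L_\lambda(x)$, which contains $y$. Hence $M$ vanishes on $\partial f(x)-\partial f(x)$ and on $\partial g_t(x)-\partial g_t(x)$ for $t\in D$. As $M$ is symmetric, its range lies in $U(x,D)$.

By (6), for suitable $u_t^\tau\in\partial g_t(x^\tau)$,
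$$x^\tau=J_\lambda\Big(y+\tau p+\tau\sum_{t\in D}\mu_t(u_t-u^\tau_t)+o(\tau)\Big).$$
The $u_t^\tau$ are bounded and their cluster points lie in $\partial g_t(x)$. Thus $M(u_t-u_t^\tau)\to0$, which proves the first limit in (5). The second follows from the definition of $c^\tau$, and the third from $Mp\in U(x,D)$. □

To pass from derivatives to finite increments we need paths of solutions, although neither existence nor uniqueness of solutions is yet known. We obtain them from a scaled form of Minty's parametrization [16].

For finite $E\subset T$, write $z=(x,\lambda)$ and $w=(c,\beta)$ for elements of $\mathbb R^n\times\mathbb R^E$, and put $\|w\|:=\max\{\|c\|,\|\beta\|_\infty\}$. Let $\mathcal K_E$ be the set of pairs $(z,w)$ with
$$\lambda\ge0,\qquad-c\in\partial L_\lambda(x),\qquad g_E(x)\le\beta,\qquad\langle\lambda,\beta-g_E(x)\rangle=0.$$
For two such pairs, adding the subgradient inequalities gives
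$$\langle c-c',x-x'\rangle+\langle\lambda-\lambda',g_E(x)-g_E(x')\rangle\le0.$$
By complementarity, it follows that

$$\langle c-c',x-x'\rangle+\langle\lambda-\lambda',\beta-\beta'\rangle\le0. \tag{7}$$

A Lipschitz path $(z(s),w(s))$, $s\in[0,1]$, in $\mathcal K_E$ is called *regular* if $J_{\lambda(s)}$ is differentiable at $x(s)-c(s)$ for almost every $s$.

**Lemma 5** *Let $\kappa\ge0$, and let $\Omega$ be an open set of pairs $(x,w)$. Assume that every regular path in $\mathcal K_E$ satisfies*

$$\|\dot x(s)\|\le\kappa\|\dot w(s)\|\quad\text{for almost every }s\text{ with }(x(s),w(s))\in\Omega. \tag{8}$$

*If $(z^0,w^0),(z^1,w^1)\in\mathcal K_E$ and $\overline B_{\kappa\|w^1-w^0\|}(x^0)\times[w^0,w^1]\subset\Omega$, then $\|x^1-x^0\|\le\kappa\|w^1-w^0\|$.*

*Proof* We proceed in three steps.

*Step 1* For $\varepsilon>0$, consider the map $(z,w)\mapsto\xi:=w-\varepsilon z$ on $\mathcal K_E$. By (7),

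$$|\xi-\xi'|^2\ge|w-w'|^2+\varepsilon^2|z-z'|^2. \tag{9}$$

The map is onto $\mathbb R^n\times\mathbb R^E$. Indeed, given $\xi=(a,\alpha)$, let $x$ minimize the strongly convex function
$$f(x)+\langle a,x\rangle+\frac\varepsilon2|x|^2+\frac1{2\varepsilon}\sum_{t\in E}\big((g_t(x)-\alpha_t)^+\big)^2.$$
Then $\lambda:=(g_E(x)-\alpha)^+/\varepsilon$, $c:=a+\varepsilon x$ and $\beta:=\alpha+\varepsilon\lambda$ give a preimage of $\xi$. By (9), the map is a bijection with Lipschitz inverse.

Let $N$ be the set of those $\xi$ at whose preimage $J_\lambda$ is not differentiable at $x-c$. We claim that $N$ is null. The formulas
$$\lambda=\nu^+,\qquad x=J_{\nu^+}(y),\qquad c=x-y,\qquad\beta=g_E(x)+(-\nu)^+$$
define a map from the space $\mathbb R^n\times\mathbb R^E$ of pairs $(y,\nu)$ onto $\mathcal K_E$. It is locally Lipschitz by Lemma 4(a). By Rademacher's theorem, $(y,\nu)\mapsto J_{\nu^+}(y)$ is differentiable outside a null set. The set $N$ lies in the image of that null set under $(y,\nu)\mapsto\xi$. This is a locally Lipschitz map between spaces of equal dimension, which proves the claim.

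*Step 2* Put $\xi^i:=w^i-\varepsilon z^i$ for $i=0,1$. By Fubini's theorem, there is $e$ with $|e|\le\varepsilon^2$ such that
$$\xi(s):=(1-s)\xi^0+s\xi^1+e\notin N\quad\text{for almost every }s.$$
The preimage $(z(s),w(s))$ of $\xi(s)$ is a regular path. By (9), $|z(i)-z^i|\le\varepsilon$ and $|w(i)-w^i|\le\varepsilon^2$.

Almost everywhere, $\dot w=\xi^1-\xi^0+\varepsilon\dot z$, and (7) gives $\langle\dot z,\dot w\rangle\le0$. Therefore
$$\int_0^1|\varepsilon\dot z|^2\,ds\le-\varepsilon\langle z(1)-z(0),\xi^1-\xi^0\rangle=O(\varepsilon).$$
Thus $\dot w\to w^1-w^0$ in $L^2$ as $\varepsilon\searrow0$. In particular, $w(s)\to(1-s)w^0+sw^1$ uniformly, and $\int_0^1\|\dot w\|\,ds\to\|w^1-w^0\|$.

*Step 3* Let $R>\kappa\|w^1-w^0\|$ be close to this number. By compactness, $\overline B_R(x^0)\times W\subset\Omega$ for some neighborhood $W$ of $[w^0,w^1]$. For small $\varepsilon$, the path $w(\cdot)$ stays in $W$ and
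$$\|x(0)-x^0\|+\kappa\int_0^1\|\dot w\|\,ds<R.$$
If there were a first $s$ with $\|x(s)-x^0\|=R$, integrating (8) up to $s$ would contradict this inequality. Hence $\|x(1)-x^0\|<R$. Now let $\varepsilon\searrow0$, and then $R\searrow\kappa\|w^1-w^0\|$. □

The last lemma concerns a proper lower semicontinuous convex function $F$ on $\mathbb R^n$. If $\partial F(x)\ne\emptyset$, let $V_F(x)$ be the subspace parallel to its affine hull, and let $U_F(x):=V_F(x)^\perp$.

If $p\in\operatorname{ri}\partial F(x)$ and $V=V_F(x)$, then $\partial F(x)-p$ contains a closed Euclidean ball of $V$ about $0$, of some radius $r>0$. Hence

$$r|\Pi_V(y-x)|\le F(y)-F(x)-\langle p,y-x\rangle\le\langle q-p,y-x\rangle. \tag{10}$$

The first inequality holds for all $y$, and the second whenever $q\in\partial F(y)$.

Part (a) below is essentially the tangency property in the $\mathcal U$-Lagrangian theory of [13]. We prove it by means of Spingarn's partial inverse [19], which is also needed for (b).

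**Lemma 6** (a) *Let $p\in\operatorname{ri}\partial F(x)$. For small $h\in U_F(x)$ there are $x_h$ and $p_h\in\partial F(x_h)$ with $x_h=x+h+o(|h|)$ and $p_h\to p$ as $h\to0$.*

(b) *Let $B$ be an open set that meets $\partial F(y)$ for some $y$ with $U_F(y)\ne\{0\}$. Then there are $x$ with $U_F(x)\ne\{0\}$, $p\in B\cap\operatorname{ri}\partial F(x)$ and $C>0$ with the following property. For small $h\in U_F(x)$ there are $x_h$ and $p_h\in\partial F(x_h)$ such that*

$$|x_h-x-h|\le C|h|^2,\qquad|p_h-p|\le C|h|. \tag{11}$$

*Proof* (a) After a translation and the subtraction of a linear function, we may take $x=p=0$. Put $U_0:=U_F(0)$ and $V_0:=V_F(0)$, and define $\Gamma$ by
$$\operatorname{gph}\Gamma:=\{(\Pi_{U_0}y+\Pi_{V_0}q,\ \Pi_{U_0}q+\Pi_{V_0}y)\mid q\in\partial F(y)\}.$$
This is the image of $\operatorname{gph}\partial F$ under a linear isometry that preserves $\langle y,q\rangle$. So $\Gamma$ is maximal monotone. We say that the pair $(y,q)\in\operatorname{gph}\partial F$ *lies over* the point $\Pi_{U_0}y+\Pi_{V_0}q$.

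If $(y,q)$ lies over $h\in U_0$, then $q\in U_0$ and $y-h\in V_0$, and (10) gives
$$r|y-h|\le\langle q,h\rangle.$$
For $h=0$ this forces $y=0$, and then $q\in\partial F(0)\cap U_0=\{0\}$. Thus $\Gamma(0)=\{0\}$. By Proposition 2(a), pairs over small $h$ exist and tend to $(0,0)$ with $h$. The last inequality now proves (a).

(b) Among the points whose subdifferential meets $B$, choose one at which $\dim V_F$ is least. This dimension is smaller than $n$. Since $B$ is open, it contains a relative interior point of that subdifferential. Normalize this pair to $(0,0)$, translating $B$ accordingly, and keep the notation of (a).

There are open balls $N_1\subset U_0$ and $N_2\subset V_0$ about $0$ such that pairs exist over all points of $N_1+N_2$, and all these pairs have $q\in B$. By Proposition 2(b) and Fubini's theorem, there is $u\in N_1$ such that $\Gamma$ is differentiable at $u+\gamma$ for all $\gamma$ in a dense subset $N_2'$ of $N_2$.

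Take $\gamma\in N_2'$. Let $(x,q)$ be the pair over $u+\gamma$, and let $G$ be the derivative of $\Gamma$ there. For $d\in\partial F(x)-q$ and $\tau\in[0,1]$, the pair $(x,q+\tau d)$ shows that
$$\Gamma(u+\gamma)+\tau\Pi_{U_0}d\in\Gamma(u+\gamma+\tau\Pi_{V_0}d).$$
Hence $\Pi_{U_0}d=G\Pi_{V_0}d$. By linearity, this holds for all $d\in V:=V_F(x)$, so $\Pi_{V_0}$ is injective on $V$. By the minimality of $\dim V_0$, the map $\Pi_{V_0}:V\to V_0$ is an isomorphism. So is its adjoint $\Pi_V:V_0\to V$. In particular, $U_F(x)\ne\{0\}$.

The set $\Pi_{V_0}(\operatorname{ri}\partial F(x))$ is open in $V_0$ and has $\gamma$ in its closure. It therefore contains some $\gamma'\in N_2'$. Let $p\in\operatorname{ri}\partial F(x)$ project to $\gamma'$. Then $(x,p)$ lies over $u+\gamma'$, so $p\in B$.

For small $h\in U_F(x)$, let $(x_h,p_h)$ lie over $u+\Pi_{U_0}h+\gamma'$. Differentiability at $u+\gamma'$ gives $|x_h-x|+|p_h-p|=O(|h|)$. By (10), $|\Pi_V(x_h-x)|=O(|h|^2)$. The vector $x_h-x-h$ belongs to $V_0$, and its projection on $V$ is $\Pi_V(x_h-x)$. Since $\Pi_V:V_0\to V$ is an isomorphism, (11) follows. □

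## 4 Regularity modulus of $\mathcal G^*$

We introduce three quantities, of order zero, one and two in the data. The suprema below are nondecreasing in $\delta$, so the limits exist in $[0,+\infty]$. We set $\sup\emptyset:=0$, and $a/0:=+\infty$ for $a>0$.

**Definition 2** (a) Put
$$\Theta_0:=\lim_{\delta\searrow0}\ \sup_{\substack{(x,c,D),(x',c',D)\in\mathcal A_\delta\\ x\ne x'}}\ \frac{\|x-x'\|}{\max\{\|c-c'\|,\ \|g_D(x)-g_D(x')\|_\infty\}}.$$

(b) Put $\Theta_1:=\lim_{\delta\searrow0}\sup_{(x,c,D)\in\mathcal A_\delta}\theta_1(x,D)$, where
$$\theta_1(x,D):=\sup\{\|h\|\mid h\in U(x,D),\ |g_t'(x;h)|\le1\text{ for all }t\in D\}.$$

(c) Consider the triples $(x,c,D)\in\mathcal A_\delta$, together with their multipliers $\lambda$ of support $D$ for which $J_\lambda$ is differentiable at $x-c$. Let $\mathcal M_\delta$ be the set of resulting pairs $(M,A)$, where $M=\nabla J_\lambda(x-c)$ and $A$ has rows $u_t\in\partial g_t(x)$, $t\in D$. Put $\Theta_2:=\lim_{\delta\searrow0}\sup_{(M,A)\in\mathcal M_\delta}\theta_2(M,A)$, where
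$$\theta_2(M,A):=\sup_{p,\mu}\{\|Mp\|\mid\|(I-M)p+A^\top\mu\|\le1,\ \|AMp\|_\infty\le1\}.$$

**Theorem 1** *Let $\bar x\in\mathcal F^*(\bar c,\bar b)$, and let SCQ hold at $\bar b$. Then, in $[0,+\infty]$,*
$$\operatorname{reg}\mathcal G^*=\Theta_0=\Theta_2\le\Theta_1.$$
*In particular, $\mathcal G^*$ is metrically regular at $(\bar x,(\bar c,\bar b))$ if and only if $\Theta_2<+\infty$.*

*Proof* By Lemma 4(b), $Mp\in U(x,D)$ and $(AMp)_t=g_t'(x;Mp)$. Hence $\Theta_2\le\Theta_1$. The equalities are proved in four steps, all of which concern the estimate

$$\|x-x'\|\le\kappa\max\{\|c-c'\|,\|g_D(x)-g_D(x')\|_\infty\}\quad\text{for }(x,c,D),(x',c',D)\in\mathcal A_\delta. \tag{12}$$

Note that $\Theta_0$ is the infimum of the $\kappa\ge0$ for which (12) holds with some $\delta$.

*Step 1: $\Theta_0\le\operatorname{reg}\mathcal G^*$.* Let $\kappa>\operatorname{reg}\mathcal G^*$. By Proposition 1, $\mathcal F^*$ is single-valued and $\kappa$-Lipschitz near $(\bar c,\bar b)$. Lemma 3 then gives (12) for small $\delta$.

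*Step 2: $\Theta_2\le\Theta_0$.* Assume (12), and let $(M,A)\in\mathcal M_\delta$ come from $(x,c,D)$ and $\lambda$. Given $p$ and $\mu$, apply Lemma 4(b) with
$$\lambda^\tau=\lambda+\tau\mu,\qquad y^\tau=x-c+\tau(p+A^\top\mu).$$
For small $\tau$ we have $\lambda^\tau\ge0$ and $(x^\tau,c^\tau,D)\in\mathcal A_\delta$. From (12) and (5),

$$\|Mp\|\le\kappa\max\{\|(I-M)p+A^\top\mu\|,\ \|AMp\|_\infty\}\quad\text{for all }p,\mu. \tag{13}$$

By homogeneity, (13) is equivalent to $\theta_2(M,A)\le\kappa$.

*Step 3: $\Theta_0\le\Theta_2$.* Let $\kappa>\Theta_2$, and choose $\delta$ so that (13) holds on $\mathcal M_\delta$. Put $\delta':=\delta/(1+2\kappa\ell)$, and take $(x,c,D),(x',c',D)\in\mathcal A_{\delta'}$. We apply Lemma 5 with $E=D$ and
$$\Omega:=B_\delta(\bar x)\times B_\delta(\bar c)\times\mathbb R^D.$$

To verify (8), consider a regular path. Let $s\in(0,1)$ be such that $(x(s),w(s))\in\Omega$, the path is differentiable at $s$, and $M=\nabla J_{\lambda(s)}(x(s)-c(s))$ exists. Let $D'$ be the support of $\lambda(s)$, and let $A$ have rows in $\partial g_t(x(s))$, $t\in D'$. Then $(M,A)\in\mathcal M_\delta$.

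For $t\notin D'$, the nonnegative function $\lambda_t(\cdot)$ vanishes at $s$, so $\dot\lambda_t(s)=0$. For $t\in D'$, we have $\beta_t(\cdot)=g_t(x(\cdot))$ near $s$. Lemma 4(b), with $\mu=\dot\lambda_{D'}$ and $p=\dot x-\dot c-A^\top\mu$, gives
$$\dot x=Mp,\qquad-\dot c=(I-M)p+A^\top\mu,\qquad\dot\beta_{D'}=AMp.$$
So (8) follows from (13).

The two triples, with their multipliers, give elements of $\mathcal K_D$ with $w^0=(c,g_D(x))$ and $w^1=(c',g_D(x'))$. Since $\|w^1-w^0\|\le2\ell\delta'$, the inclusion required in Lemma 5 holds. That lemma yields (12) with $\delta'$ in place of $\delta$.

*Step 4: $\operatorname{reg}\mathcal G^*\le\Theta_0$.* Assume (12), and put $\delta':=\delta/(1+\ell)$. For any finite $E\subset T$, let
$$\Omega_E:=B_{\delta'}(\bar x)\times B_{\delta'}(\bar c,\bar b_E).$$

We check (8) for an arbitrary Lipschitz path in $\mathcal K_E$. For $D\subset E$, set
$$I_D:=\{s\mid(x(s),c(s),D)\in\mathcal A_\delta,\ g_D(x(s))=\beta_D(s)\}.$$
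By Lemma 1 and (4), these finitely many sets cover all $s$ with $(x(s),w(s))\in\Omega_E$. For $s,s'\in I_D$, (12) gives $\|x(s)-x(s')\|\le\kappa\|w(s)-w(s')\|$. Hence the inequality in (8) holds at every non-isolated point of $I_D$ at which the path is differentiable. A subset of $\mathbb R$ has at most countably many isolated points, so (8) is proved.

Choose $\eta>0$ such that $(1+3\kappa)\eta\le\delta'$ and SCQ holds on $B_\eta(\bar b)$. Note that $\eta$ does not depend on $E$. Let $x\in\mathcal F^*(c,b)$ and $x'\in\mathcal F^*(c',b')$, with both parameters in $B_\eta(\bar c,\bar b)$. Take KKT multipliers for $\bar x$, $x$ and $x'$, and let $E$ be the union of their supports. This gives three elements of $\mathcal K_E$.

Lemma 5, applied to the first two, yields
$$\|x-\bar x\|\le\kappa\|(c,b)-(\bar c,\bar b)\|\le\kappa\eta.$$
Consequently $\overline B_{2\kappa\eta}(x)\subset B_{\delta'}(\bar x)$, and Lemma 5 applies to the last two:
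$$\|x-x'\|\le\kappa\|(c,b)-(c',b')\|.$$
Thus $\mathcal F^*$ has at most one value at each point of $B_\eta(\bar c,\bar b)$. In particular $\mathcal F^*(\bar c,\bar b)=\{\bar x\}$, and Lemma 2(b) shows that $\mathcal F^*$ has nonempty values nearby. So $\mathcal F^*$ is locally single-valued and $\kappa$-Lipschitz, and Proposition 1 gives $\operatorname{reg}\mathcal G^*\le\kappa$. □

*Remark 1* When the inverse below exists,
$$\theta_2(M,A)=\left\|\begin{pmatrix}M&0\end{pmatrix}\begin{pmatrix}I-M&A^\top\\AM&0\end{pmatrix}^{-1}\right\|.$$
For a quadratic objective with Hessian $H$ and linear constraints, $M=(I+H)^{-1}$. The substitution $h=Mp$ then produces the usual KKT matrices, from which the formula of [3] is built.

*Example 1* In Euclidean $\mathbb R^3$, take $f(x)=|x_1|+x_2^2/2$ and the single constraint $x_3\le b$. Let $\bar c=(0,0,-1)$, $\bar b=0$ and $\bar x=0$. For small $\delta$, the only pair in $\mathcal M_\delta$ is $M=\operatorname{diag}(0,\frac12,1)$, $A=(0,0,1)$. Hence $\operatorname{reg}\mathcal G^*=\sqrt2$, in agreement with $x(c,b)=(0,-c_2,b)$. Here $\Theta_1=+\infty$, because of the direction $(0,1,0)$.

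## 5 First-order expression of the modulus

In Example 1, stability in one direction is due to the curvature of $f$. We now show that this cannot happen when neighboring constraints are sufficiently varied.

**Definition 3** The *spanning condition* holds if there are $T_0\subset T$ and a neighborhood $X$ of $\bar x$ such that:

(S1) for each $x\in X$ and each nonempty relatively open $O\subset T_0$, the set $\bigcup_{t\in O}\partial g_t(x)$ spans $\mathbb R^n$;

(S2) $\bar x$ is not optimal for the problem obtained from $P(\bar c,\bar b)$ by deleting the constraints indexed by $T_0$.

For $T_0=T$, (S2) only says that $-\bar c\notin\partial f(\bar x)$. As for (S1), let $T_0$ be an interval and let $t\mapsto a_t$ be real-analytic on it. Then (S1) holds for $g_t=\langle a_t,\cdot\rangle$ if the $a_t$ span $\mathbb R^n$. It holds for $g_t=\langle a_t,\cdot\rangle+\varphi$, with any finite convex $\varphi$, if the $a_t$ lie in no affine hyperplane.

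**Theorem 2** *Let $\bar x\in\mathcal F^*(\bar c,\bar b)$, and let SCQ hold at $\bar b$. Consider the following statements.*

(i) *$\Theta_1<+\infty$.*

(ii) *On a neighborhood of $(\bar c,\bar b)$, $\mathcal F^*$ is single-valued and $x(c,b)=x(\bar c,b)$.*

(iii) *$\mathcal G^*$ is metrically regular at $(\bar x,(\bar c,\bar b))$.*

(iv) *On a neighborhood of $(\bar c,\bar b)$, $\mathcal F^*$ is single-valued and*
$$\|x(c,b)-x(c,b')\|\le\omega(\|b-b'\|_\infty)$$
*for a nondecreasing function $\omega$ with $\omega(\varepsilon)=o(\sqrt\varepsilon)$ as $\varepsilon\searrow0$.*

*Then* (i) ⇔ (ii) ⇒ (iii) ⇒ (iv), *and* (i) *implies $\operatorname{reg}\mathcal G^*=\Theta_1$. If the spanning condition holds, the four statements are equivalent and $\operatorname{reg}\mathcal G^*=\Theta_1$ in $[0,+\infty]$.*

*Proof* Theorem 1 gives (i) ⇒ (iii) and $\operatorname{reg}\mathcal G^*\le\Theta_1$. Proposition 1 gives (iii) ⇒ (iv). So each of the four statements makes $\mathcal F^*$ single-valued near $(\bar c,\bar b)$, and we assume this from now on. By Lemma 2(b), $x(\cdot,\cdot)$ is then continuous near $(\bar c,\bar b)$.

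Let $F_b$ be the sum of $f$ and the indicator function of $\mathcal F(b)$. Then $x\in\mathcal F^*(c,b)$ if and only if $-c\in\partial F_b(x)$. Given $\delta$, the following two facts hold for small $\eta$.

(A) For every $(c,b)\in B_\eta(\bar c,\bar b)$ there is $D\subset T_b(x(c,b))$ with $(x(c,b),c,D)\in\mathcal A_\delta$. This follows from Lemma 1 and (4).

(B) If $b\in B_\eta(\bar b)$ and $U_{F_b}(x(c,b))=\{0\}$ for all $c\in B_\eta(\bar c)$, then $x(\cdot,b)$ is constant on $B_\eta(\bar c)$. Indeed, each value $x$ is taken on the set $B_\eta(\bar c)\cap(-\partial F_b(x))$, which has interior points. These sets are disjoint, so the range is countable. It is also connected, hence a singleton.

*Step 1:* (i) ⇒ (ii). Choose $\delta$ such that $\theta_1$ is finite on $\mathcal A_\delta$. Take $x=x(c,b)$ and $D$ as in (A). The set $\partial F_b(x)$ contains $\partial f(x)$, and also $\partial f(x)+\mathbb R_+\partial g_t(x)$ for $t\in D$. So every $h\in U_{F_b}(x)$ belongs to $U(x,D)$ and satisfies $g_t'(x;h)=0$ on $D$. Since $\theta_1(x,D)<+\infty$, this forces $h=0$. Now (B) applies.

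*Step 2:* (ii) implies $\Theta_1\le\operatorname{reg}\mathcal G^*<+\infty$. Write $x(b):=x(\bar c,b)$. By (A), Lemma 2(a) and (7), for small $\eta$,
$$\langle c-c',x(b)-x(b')\rangle\le2\Lambda\|b-b'\|_\infty\quad\text{for }(c,b),(c',b')\in B_\eta(\bar c,\bar b).$$
Taking the supremum over $c$ and $c'$ gives $\eta\|x(b)-x(b')\|_*\le\Lambda\|b-b'\|_\infty$. Thus $\operatorname{reg}\mathcal G^*<+\infty$.

Let $\kappa>\operatorname{reg}\mathcal G^*$. By (ii) and Lemma 3, for small $\delta$,

$$\|x-x'\|\le\kappa\|g_D(x)-g_D(x')\|_\infty\quad\text{for }(x,c,D),(x',c',D)\in\mathcal A_\delta. \tag{14}$$

Take $(x,c,D)\in\mathcal A_\delta$ with multiplier $\lambda$, and let $h\in U(x,D)$. After small changes of $\lambda$ and $c$, we may assume that $\lambda$ has support $D$ and that $-c\in\operatorname{ri}\partial L_\lambda(x)$. Then $U_{L_\lambda}(x)=U(x,D)$. Lemma 6(a) provides triples $(x^\tau,c^\tau,D)\in\mathcal A_\delta$ with $x^\tau=x+\tau h+o(\tau)$. From (14) we get $\|h\|\le\kappa\|(g_t'(x;h))_{t\in D}\|_\infty$. Hence $\Theta_1\le\kappa$.

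Steps 1 and 2 prove the assertions that do not involve the spanning condition. It remains to show that, under this condition, (iv) implies (ii).

*Step 3: an active index in $T_0$.* By (S2), there is $y$ with $g_t(y)\le\bar b_t$ for $t\notin T_0$ whose nominal objective value is smaller than that of $\bar x$. Moving $y$ slightly towards a Slater point, we may assume that these constraints hold with a uniform margin. For $(c,b)$ near $(\bar c,\bar b)$, the point $y$ still satisfies the constraints outside $T_0$ and has a smaller objective value than $x(c,b)$. So a KKT multiplier of $x(c,b)$ cannot be supported outside $T_0$.

Fix $\eta$ so small that (B) applies and that, on $B_\eta(\bar c,\bar b)$, statement (iv) holds and
$$x(c,b)\in X\cap B_1(\bar x),\qquad T_b(x(c,b))\cap T_0\ne\emptyset.$$

Suppose that (ii) fails. By (B), Lemma 6(b) applies to $F_b$ and $B=-B_\eta(\bar c)$ for some $b\in B_\eta(\bar b)$. We obtain $c\in B_\eta(\bar c)$, the point $x=x(c,b)$, and the subspaces $U:=U_{F_b}(x)\ne\{0\}$ and $V:=U^\perp$. We also obtain $r,C,\rho_0>0$ with two properties. First, (10) holds for $F_b$ with $p=-c$. Second, for each $h\in U$ with $|h|\le\rho_0$ there is $c_h\in B_\eta(\bar c)$ such that $x_h:=x(c_h,b)$ satisfies

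$$|x_h-x-h|\le C|h|^2,\qquad|c_h-c|\le C|h|. \tag{15}$$

We take $\rho_0$ so small that $x+h\in B_1(\bar x)$ for these $h$. Fix $t_0\in T_b(x)\cap T_0$.

*Step 4: choice of a scale.* For $s\in T$ and $h\in U$, define
$$\psi_s(h):=g_s(x+h)-g_s(x),\qquad m_s(\rho):=\max\{\psi_s(h)\mid h\in U,\ |h|\le\rho\}.$$
Since $g_{t_0}(x_h)\le b_{t_0}=g_{t_0}(x)$, (15) gives $m_{t_0}(\rho)\le\ell C\rho^2$ for $\rho\le\rho_0$. Fix
$$K>\ell C\max\{1,2/r\}.$$

By (S1), there are indices $s_j\to t_0$ and subgradients $u_j\in\partial g_{s_j}(x)$ with $\Pi_Uu_j\ne0$. Then $m_{s_j}(\rho)\ge|\Pi_Uu_j|\rho$. So there is a largest $\rho_j\in(0,\rho_0]$ with $m_{s_j}(\rho_j)\ge K\rho_j^2$. Moreover,
$$(K-\ell C)\rho_j^2\le\max_{[0,\rho_0]}|m_{s_j}-m_{t_0}|\to0.$$
For large $j$, continuity and the maximality of $\rho_j$ therefore give
$$m_{s_j}(\rho_j)=K\rho_j^2,\qquad m_{s_j}(2\rho_j)\le4K\rho_j^2.$$

Choose $h_j\in U$ with $|h_j|\le\rho_j$ and $\psi_{s_j}(h_j)=K\rho_j^2$. By the bound on $m_{s_j}(2\rho_j)$, every subgradient at $h_j$ of the convex function $\psi_{s_j}:U\to\mathbb R$ has norm at most $3K\rho_j$. Hence

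$$\psi_{s_j}(h)\ge K\rho_j^2-3K\rho_j|h-h_j|\quad\text{for all }h\in U. \tag{16}$$

*Step 5: two right-hand sides at distance $O(\rho_j^2)$.* Put
$$x^j:=x_{h_j},\qquad c^j:=c_{h_j},\qquad\Delta_j:=(K+\ell C)\rho_j^2,\qquad\varepsilon_j:=b_{s_j}-g_{s_j}(x).$$
Then $0\le\varepsilon_j\to0$, and (15) gives $g_{s_j}(x^j)\le g_{s_j}(x)+\Delta_j$. Define continuous functions on $T$ by
$$b^j_t:=\max\{b_t-\varepsilon_j,\ g_t(x),\ g_t(x^j)\},\qquad\tilde b^j_t:=\max\{b_t-\varepsilon_j,\ g_t(x),\ g_t(x^j)-\Delta_j\}.$$
Since $x,x^j\in\mathcal F(b)$, they satisfy
$$b-\varepsilon_j\le\tilde b^j\le b^j\le b,\qquad\|b^j-\tilde b^j\|_\infty\le\Delta_j,\qquad\tilde b^j_{s_j}=g_{s_j}(x).$$
In particular, both belong to $B_\eta(\bar b)$ for large $j$.

As $x^j\in\mathcal F(b^j)\subset\mathcal F(b)$, we have $x^j=x(c^j,b^j)$. Let $\tilde x^j:=x(c^j,\tilde b^j)$ and $d^j:=\tilde x^j-x$. By (iv), $\|\tilde x^j-x^j\|\le\omega(\Delta_j)=o(\rho_j)$. Thus
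$$d^j=h_j+o(\rho_j),$$
and $|d^j|\le2\rho_j$ for large $j$.

We have $\tilde x^j\in\mathcal F(b)$ and $x\in\mathcal F(\tilde b^j)$. The first inequality of (10), the optimality of $\tilde x^j$ and (15) give, in turn,
$$r|\Pi_Vd^j|\le f(\tilde x^j)-f(x)+\langle c,d^j\rangle\le\langle c-c^j,d^j\rangle\le2C\rho_j^2.$$
Finally, the constraint of index $s_j$ at $\tilde x^j$, together with (16), yields
$$0\ge g_{s_j}(\tilde x^j)-g_{s_j}(x)\ge\psi_{s_j}(\Pi_Ud^j)-\ell|\Pi_Vd^j|\ge\Big(K-\frac{2\ell C}r\Big)\rho_j^2-o(\rho_j^2).$$
For large $j$ this contradicts the choice of $K$.

So (iv) implies (ii), and the four statements are equivalent. When they fail, $\operatorname{reg}\mathcal G^*$ and $\Theta_1$ are both infinite. □

ENC consists of SCQ together with the requirement that every KKT multiplier of $\bar x$ for $P(\bar c,\bar b)$ has at least $n$ points in its support. It is known to imply metric regularity [9]. The next corollary gives the exact modulus for every compact $T$.

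**Corollary 1** *Under ENC, $\operatorname{reg}\mathcal G^*=\Theta_1<+\infty$.*

*Proof* We begin with a limiting argument that does not use ENC. Suppose that $\Theta_1>0$. Choose $(x^k,c^k,D_k)\in\mathcal A_{1/k}$ and $h^k\in U(x^k,D_k)$ with $\|h^k\|=1$ and
$$\|(g_t'(x^k;h^k))_{t\in D_k}\|_\infty\to1/\Theta_1.$$
By Lemma 2(a) and compactness, we may pass to a subsequence along which $D_k$ has a constant number $m\le n$ of elements. We may also assume that $h^k$ converges, as do the indices, multipliers and subgradients in the KKT relations. In the limit,

$$-\bar c=v+\sum_{i=1}^m\lambda_iu_i,\qquad\|h\|=1,\qquad|\langle u_i,h\rangle|\le1/\Theta_1, \tag{17}$$

where $v\in\partial f(\bar x)$, $t_i\in T_{\bar b}(\bar x)$, $u_i\in\partial g_{t_i}(\bar x)$ and $\lambda_i\ge0$.

If $\Theta_1=+\infty$, all the $u_i$ lie in the hyperplane $h^\perp$. Carathéodory's theorem then gives a multiplier supported on at most $n-1$ points, contrary to ENC. So $\Theta_1<+\infty$, and Theorem 2 applies. □

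For a class of nonsmooth objectives that includes $\ell_1$ and $\ell_\infty$ penalties, the limit can be removed.

**Corollary 2** *Let $f=f_0+\varphi$, where $\varphi$ is a maximum of finitely many affine functions, and let $f_0$ and all $g_t$ be convex and differentiable. Assume SCQ at $\bar b$. Let $\mathcal Q$ be the set of pairs $(Q,D)$ such that $Q$ is a nonempty face of $\partial f(\bar x)$, the set $D\subset T_{\bar b}(\bar x)$ has at most $n$ elements, and*
$$-\bar c\in Q+\sum_{t\in D}\mathbb R_+\nabla g_t(\bar x).$$
*Then*

$$\Theta_1=\sup_{(Q,D)\in\mathcal Q}\ \sup\{\|h\|\mid h\perp Q-Q,\ |\langle\nabla g_t(\bar x),h\rangle|\le1\text{ for all }t\in D\}. \tag{18}$$

*This number equals $\operatorname{reg}\mathcal G^*$ if it is finite, and also whenever the spanning condition holds.*

*Proof* For $x$ near $\bar x$,
$$\partial f(x)=Q_x+\nabla f_0(x)-\nabla f_0(\bar x),$$
where $Q_x$ is the face of the polytope $\partial f(\bar x)$ on which $\langle\cdot,x-\bar x\rangle$ is maximal. Every nonempty face occurs for points $x$ arbitrarily close to $\bar x$.

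If $\Theta_1>0$, we may assume in the derivation of (17) that $Q_{x^k}=Q$ is constant. Then $v\in Q$ and $h\perp Q-Q$, which proves "$\le$" in (18).

Conversely, take $(Q,D)$ and $h$ as in (18), and choose $x^k\to\bar x$ with $Q_{x^k}=Q$. By continuity of the gradients, there are $c^k\to\bar c$ such that, for each $\delta$, $(x^k,c^k,D)\in\mathcal A_\delta$ for large $k$. Also $h\in U(x^k,D)$ and $g_t'(x^k;h)\to\langle\nabla g_t(\bar x),h\rangle$. Hence $\Theta_1\ge\|h\|$. The last assertion follows from Theorem 2. □

Example 1 shows that the spanning condition cannot be omitted from the last part of Theorem 2. Our final example shows that the exponent $1/2$ is sharp, and that the limits in Definition 2 cannot be replaced by expansions of finite order at $\bar x$.

*Example 2* In Euclidean $\mathbb R^2$, let
$$T=[-1,1],\qquad g_t(x)=tx_1+x_2,\qquad\bar b_t=t^2,\qquad\bar c=(0,-1),\qquad\bar x=0.$$
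For an integer $k\ge2$, consider the strongly convex objectives
$$f(x)=|x_1|+|x|^2,\qquad\tilde f(x)=\sqrt{x_1^2+x_2^{2k}}+|x|^2.$$
They satisfy $0\le\tilde f-f\le|x_2|^k$, and both have subdifferential $[-1,1]\times\{0\}$ at $0$. In both cases $\bar x$ is optimal, SCQ holds, and the spanning condition holds with $T_0=T$. ENC fails, since the only active index is $0$.

For $f$, the only element of $\mathcal Q$ is $(\partial f(0),\{0\})$. Corollary 2 gives $\operatorname{reg}\mathcal G^*=1$.

The function $\tilde f$ is differentiable at $(0,\tau)$ for $\tau>0$, with gradient $(0,k\tau^{k-1}+2\tau)$. For each $\delta$ and small $\tau$, the triple $((0,\tau),\bar c,\{0\})$ therefore belongs to $\mathcal A_\delta$. The direction $(1,0)$ gives $\theta_1=+\infty$ there. By Theorem 2, both (iii) and (iv) fail for $\tilde f$.

On the other hand, the classical square-root estimate (cf. [2]) does hold for $\tilde f$. Strong convexity makes the solutions unique and adds $2|x-x'|^2$ to the left-hand side of (7). With Lemma 2(a), this gives
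$$|x(c,b)-x(c,b')|^2\le\Lambda\|b-b'\|_\infty$$
near $(\bar c,\bar b)$. Thus $o(\sqrt\varepsilon)$ cannot be replaced by $O(\sqrt\varepsilon)$ in (iv).

## References

1. Benko, M., Rockafellar, R.T.: Variational sufficiency and solution stability in optimization. arXiv:2602.18796 (2026)
2. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
3. Cánovas, M.J., Fukushima, M., Parra, J.: Lipschitz modulus of the argmin mapping in convex quadratic optimization. arXiv:2511.11455 (2025)
4. Cánovas, M.J., Gómez-Senent, F.J., Parra, J.: On the Lipschitz modulus of the argmin mapping in linear semi-infinite optimization. Set-Valued Anal. **16**, 511–538 (2008)
5. Cánovas, M.J., Hantoute, A., López, M.A., Parra, J.: Lipschitz behavior of convex semi-infinite optimization problems: a variational approach. J. Glob. Optim. **41**, 1–13 (2008)
6. Cánovas, M.J., Hantoute, A., López, M.A., Parra, J.: Stability of indices in the KKT conditions and metric regularity in convex semi-infinite optimization. J. Optim. Theory Appl. **139**, 485–500 (2008)
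7. Cánovas, M.J., Hantoute, A., López, M.A., Parra, J.: Lipschitz modulus of the optimal set mapping in convex optimization via minimal subproblems. Pac. J. Optim. **4**, 411–422 (2008)
8. Cánovas, M.J., Hantoute, A., López, M.A., Parra, J.: Lipschitz modulus in convex semi-infinite optimization via d.c. functions. ESAIM Control Optim. Calc. Var. **15**, 763–781 (2009)
9. Cánovas, M.J., Klatte, D., López, M.A., Parra, J.: Metric regularity in convex semi-infinite optimization under canonical perturbations. SIAM J. Optim. **18**, 717–732 (2007)
10. Gfrerer, H., Outrata, J.V.: On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives. J. Math. Anal. Appl. **508**, 125895 (2022)
11. Gfrerer, H., Outrata, J.V.: Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684 (2026)
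12. Ioffe, A.D.: On robustness of the regularity property of maps. Control Cybernet. **32**, 543–554 (2003)
13. Lemaréchal, C., Oustry, F., Sagastizábal, C.: The $\mathcal U$-Lagrangian of a convex function. Trans. Amer. Math. Soc. **352**, 711–729 (2000)
14. Levy, A.B., Poliquin, R.A., Rockafellar, R.T.: Stability of locally optimal solutions. SIAM J. Optim. **10**, 580–604 (2000)
15. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
16. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
19. Spingarn, J.E.: Partial inverse of a monotone operator. Appl. Math. Optim. **10**, 247–265 (1983)
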